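# Timing Alone Approximates Any Division of Influence in Floating Reciprocation

Claude

*Autonomous unpublished manuscript*

## Abstract

People who reciprocate seldom act in step. In the floating reciprocation model of Polevoy, de Weerdt and Jonker, all actions converge to a weighted average of the agents' kindness values. We ask which weights can arise when the network and the habits are given and only the timing is chosen. We consider any connected network of floating agents, each of whom has some inertia and reacts to some extent to her whole neighborhood. We prove that periodic schedules approximate every probability vector of weights, however strong the reactions are. If the agents must act one at a time, this remains true for vectors with a zero coordinate, and can fail for an open set of other vectors. With at least three agents, taking turns still yields exactly every limit between the smallest and the largest kindness, with at most countably many exceptions. If agents react only to the neighborhood average, simultaneous moves attain almost every vector exactly, and there are networks where this requires simultaneous moves by every possible group.

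## 1 Introduction

An organizer of a repeated interaction can rarely change how kind the participants are, whom they meet, or how strongly they respond. She can often decide when they act. We want to know how much of the outcome this decision controls.

Polevoy, de Weerdt and Jonker [1] model reciprocation on a network. A *floating* agent starts from her kindness. Afterwards, her action on a neighbor combines her own last action, that neighbor's last action on her, and the average action she has received. All the actions approach a common weighted average of the kindness values, and we call an agent's weight her *influence*. For synchronous agents, [1] shows that influence is proportional to the degree divided by the sum of the reciprocation coefficients. For two alternating agents, it finds different weights.

Other work on asynchronous averaging proves convergence [2], observes that the limit depends on the updates [3, 4], or bounds its variance under random timing [5]. The set of limits available to an adversary appears in [6], where its diameter yields bounds on convergence rates. To our knowledge, the set of divisions of influence that timing can produce has not been determined, even for the simpler averaging model of DeGroot [7].

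**Example 1.** Three colleagues, with kindness $0$, $0.5$ and $1$, help one another. With the habits considered in [1], acting in step gives them the influences $9/26$, $9/26$ and $8/26$. Their manager would prefer $0.1$, $0.7$ and $0.2$, but she controls only the calendar.

We define the model in Section 2 and treat two agents in Section 3. Throughout, the network is connected, and every agent is floating, has some inertia and reacts to her neighborhood. Section 4 shows that every division of influence can be approximated, by a periodic schedule whose period is polylogarithmic in the inverse error. Section 5 lets only one agent act at a time. We can then still approximate every division that gives some agent no influence. With at least three agents, we can also reach exactly all but countably many limits between the extreme kindness values. Section 6 attains almost every division exactly for agents who react only to the neighborhood average, and shows that simultaneous moves cannot be dispensed with.

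The main contributions are the two approximation theorems, Theorems 2 and 3. They need no smallness assumption on the reactions, and they apply although one move changes several different actions together.

## 2 Modeling Timing

### 2.1 Basic

The agents $N=\{1,\dots,n\}$, $n\ge2$, are the vertices of a connected undirected graph, and $d(i)$ is the degree of $i$. Let $E$ contain both orientations of each edge. Let $E_i$ be the set of edges leaving $i$, and put $E_U=\bigcup_{i\in U}E_i$.

A *state* $x\in\mathbb R^E$ lists the last action $x_{ij}$ of each agent $i$ on each neighbor $j$. Initially $x_{ij}(0)=k_i$, the kindness of $i$. The reciprocation coefficients always satisfy
$$r_i\ge0,\qquad r_i'>0,\qquad \beta_i:=r_i+r_i'<1 .$$
When the agents of $S\subseteq N$ act together, the state becomes $A_Sx$, where
$$(A_Sx)_{ij}=\begin{cases}(1-\beta_i)x_{ij}+r_ix_{ji}+\dfrac{r_i'}{d(i)}\displaystyle\sum_{l:(l,i)\in E}x_{li}, & i\in S,\\ x_{ij}, & i\notin S.\end{cases}$$
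This is the floating attitude of [1]. We write $A_i$ for $A_{\{i\}}$. Each $A_S$ is a stochastic matrix, so it does not increase the maximum norm, denoted $\|\cdot\|$.

### 2.2 Influence

**Definition 1.** A *schedule* is a sequence $S_1,S_2,\dots$ of nonempty sets of agents in which every agent appears infinitely often. It is *turn-taking* if every $S_t$ is a singleton.

A finite sequence of moves is a *word*, which we also regard as the product $W=A_{S_t}\cdots A_{S_1}$. Its *cast* is $S_1\cup\dots\cup S_t$. Let $\Delta$ be the simplex of probability row vectors indexed by $N$, with vertices $e_i$.

**Definition 2.** A schedule *attains* the *influence vector* $w\in\Delta$ if, for all kindness values, every action converges to $\sum_iw_ik_i$.

Every schedule attains some vector; see [1] or Lemma 1 below.

To treat all kindness values at once, we use *tables*, meaning $E\times N$ matrices with rows in $\Delta$. Let $X_0$ be the table whose rows in $E_i$ equal $e_i$, so that $x(0)=X_0k$. If a schedule begins with $W$, its influence vector lies in the convex hull of the rows of $WX_0$.

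### 2.3 Clarifications

A vertex $e_i$ is easy to approach: agent $i$ waits while the others adapt to her. Other vectors are harder, because the attainable set need not be convex, and a lottery over schedules controls only the expected influence. Nor can we proceed by small corrections, since a single move may replace an agent's actions almost entirely.

We consider only floating agents because in the presence of a *fixed* agent, who keeps consulting her kindness, the limits solve a linear system that does not involve the schedule [1].

## 3 Pairwise Interaction

Two agents already show what simultaneous moves contribute. Here the influence vector is determined by $w_2\in[0,1]$.

**Theorem 1.** *Let $n=2$. If $\beta_1+\beta_2\le1$, turn-taking schedules attain all but countably many values of $w_2$. If $\beta_1+\beta_2>1$, they attain only a set of measure zero, while general schedules attain all but countably many values.*

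*Proof.* Take $k_1=0$ and $k_2=1$, so that the limit is $w_2$. The two actions span $[0,1]$. The moves $\{1\}$, $\{2\}$ and $\{1,2\}$ replace this segment by $[\beta_1,1]$, by $[0,1-\beta_2]$, and by the segment between $1-\beta_2$ and $\beta_1$, respectively. Later steps are the same up to an affine change of scale, so the lengths decrease geometrically.

The three segments cover $[0,1]$, and the first two suffice if $\beta_1+\beta_2\le1$. We can therefore keep any target inside the segment forever. If both agents act infinitely often, we have a schedule attaining the target. Otherwise the segments shrink to the last action of the agent who stops, which is one of countably many numbers.

If $\beta_1+\beta_2>1$, the segments obtainable by $t$ single moves have total length $(2-\beta_1-\beta_2)^t$, which tends to zero. ∎

## 4 Multi-Agent Interaction

**Theorem 2.** *For every connected graph and all coefficients with $r_i\ge0$, $r_i'>0$ and $r_i+r_i'<1$, the attainable influence vectors are dense in $\Delta$.*

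In Example 1, the coefficients are $r_1=r_2=0.5$, $r_1'=r_2'=0.3$, $r_3=0.8$ and $r_3'=0.1$. The manager can thus come as close as she likes to $(0.1,0.7,0.2)$, without knowing anyone's kindness.

The proof replaces the segment of Section 3 by the simplex spanned by the agents' average actions. A parity argument keeps a target inside this simplex. The difficulty is that it might do so by silencing some agents forever. Since an agent treats her neighbors differently, the simplex can then keep a positive volume. We show that these stalled continuations cancel modulo two.

### 4.1 Settling

We first describe what happens when only some agents act. Let $V$ be the space of states that are constant on $E_i$ whenever $r_i=0$. It contains the initial states and is preserved by every move. From now on, operators act on $V$, and on tables column by column. Let $V_U$ consist of the states in $V$ that vanish outside $E_U$.

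**Lemma 1.** *For $U\subsetneq N$ and $x\in V$, exactly one state $H_Ux\in V$ agrees with $x$ outside $E_U$ and is fixed by every $A_i$, $i\in U$. There are constants $c$ and $\gamma<1$ such that, if $W$ is a concatenation of $p$ words, each with cast $U$, then*
$$\|Wx-H_Ux\|\le c\gamma^p\|x\|\quad\text{if }U\ne N,$$
$$\max Wx-\min Wx\le c\gamma^p\|x\|\quad\text{if }U=N.$$

The proof is an energy argument of the kind used for paracontractions [8].

*Proof.* Let $\bar x_i$ be the average of $x$ on $E_i$, and define
$$(Jx)_{ij}=x_{ji},\qquad (Dx)_{ij}=\beta_ix_{ij},\qquad (Bx)_{ij}=r_ix_{ij}+r_i'\bar x_i .$$
These matrices are symmetric, and $A_N=I-D+BJ$. The range of $B$ is $V$, on which $B$ is positive definite; let $B^{-1}$ be its inverse there. For $x\in V$, put
$$\Phi(x)=\langle B^{-1}x,\,Dx-BJx\rangle=\langle x,DB^{-1}x\rangle-\langle x,Jx\rangle .$$
Expanding, with the first sum running over undirected edges, gives
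$$\Phi(x)=\sum_{\{i,j\}}(x_{ij}-x_{ji})^2+\sum_{i:\,r_i>0}\frac{r_i'}{r_i}\sum_j(x_{ij}-\bar x_i)^2 .$$
Thus $\Phi\ge0$, with equality only for constant states.

The step $h=A_Sx-x$ is the restriction of $BJx-Dx$ to $E_S$. Since $-\langle h,Jh\rangle\le\langle h,h\rangle\le\langle h,DB^{-1}h\rangle$, we obtain
$$\Phi(x)-\Phi(A_Sx)=2\langle h,B^{-1}h\rangle-\Phi(h)\ge2\langle h,(I-D)B^{-1}h\rangle\ge c_0\|h\|^2 \tag{1}$$
for some $c_0>0$.

Write $\rho_U(x)=\|A_Ux-x\|=\max_{i\in U}\|A_ix-x\|$. If $x\in V_U$ and $\rho_U(x)=0$, the definition of $\Phi$ gives $\Phi(x)=0$. Hence, for $U\ne N$, the map $A_U-I$ is a bijection of $V_U$. This proves that $H_Ux$ exists, is unique and is linear in $x$. In finite dimension, it also follows that
$$\|x-H_Ux\|\le C\rho_U(x)\quad(x\in V,\ U\ne N),\qquad \Phi(x)\le C\rho_U(x)^2\quad(x\in V_U,\ U\subseteq N). \tag{2}$$
Here and below, $C$ denotes constants depending only on the graph and the coefficients.

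Let $W$ have cast $U$, let $x\in V_U$, and put $\eta=(\Phi(x)-\Phi(Wx))^{1/2}$. By (1), every step has size at most $C\eta$. Suppose that $i$ first acts at state $y$, after a prefix with cast $U'$. That prefix fixes $H_{U'}x$, so
$$\|y-x\|\le2\|x-H_{U'}x\|\le C\rho_{U'}(x).$$
Consequently,
$$\|A_ix-x\|\le\|A_iy-y\|+2\|y-x\|\le C(\eta+\rho_{U'}(x)).$$
Induction over the at most $n$ first moves gives $\rho_U(x)\le C\eta$. By (2), $\Phi(x)\le C\eta^2$, so $\Phi(Wx)\le\gamma^2\Phi(x)$ for a fixed $\gamma<1$.

Iterating proves the claim for $U=N$. For $U\ne N$, iterate on $x-H_Ux\in V_U$ and use that $\sqrt\Phi$ is a norm on $V_U$. ∎

We abbreviate $H_{\{j\}}$ and $H_{\{i,j\}}$ to $H_j$ and $H_{ij}$. Since $H_Ux$ depends only on the coordinates of $x$ outside $E_U$,
$$H_UV_U=\{0\},\qquad H_UA_S=H_UA_{S\setminus U},\qquad H_UH_{U'}=H_U\quad(U'\subseteq U). \tag{3}$$

### 4.2 Reduction to Finitely Many Classes

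This subsection applies in two regimes: either all moves are allowed, or only single moves are. Let $\mathcal M$ be the closure of the set of allowed words, including the empty one, as operators on $V$. It is a compact semigroup of nonexpansive maps. By Lemma 1, it contains each $H_U$, as a limit of words with cast $U$.

**Lemma 2.** *All but countably many tables in $\mathcal MX_0$ have equal rows. If all the rows of a table in $\mathcal MX_0$ equal $v$, then $v$ is a limit of influence vectors of allowed schedules.*

*Proof.* Let $\mathcal M_U$ be the closure of the allowed words with cast contained in $U$. We show by induction that $\mathcal M_U$ is countable for $U\ne N$, starting from $\mathcal M_\emptyset=\{I\}$.

Given a nonempty $U\subseteq N$, let $\mathcal C$ consist of the allowed moves and the elements of all $\mathcal M_{U'}$ with $U'\subsetneq U$. This set is compact and countable, and so is each product set $\mathcal C^p$. Cut a word with cast in $U$ greedily into shortest pieces with cast $U$, followed by a remainder. Each piece lies in $\mathcal C^2$, and the remainder lies in $\mathcal C$. The word therefore either belongs to $\mathcal C^{2p}$ or is a concatenation of $p$ words with cast $U$.

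An element of $\mathcal M_U$ outside the countable set $\bigcup_p\mathcal C^{2p}$ is thus, for every $p$, a limit of words of the second kind. By Lemma 1, it equals $H_U$ if $U\neq N$, which completes the induction. If $U=N$, it maps every state to a constant one, which proves the first assertion.

For the second, suppose all the rows of $W_lX_0$ tend to $v$. Extend each word $W_l$ to an allowed schedule. Its influence vector lies in the convex hull of those rows, and so tends to $v$. ∎

Fix $Y\in\mathcal MX_0$ and $\varepsilon>0$, and let $\Omega=\mathcal MY$. Put two tables of $\Omega$ in the same *class* if a finite chain in $\Omega$, with steps shorter than $\varepsilon$, joins them. By compactness there are finitely many classes, each open and closed in $\Omega$. Every element of $\mathcal M$ is nonexpansive, so it maps each class into a class.

**Lemma 3.** *Each class $q$ has a set $U(q)\subseteq N$ such that an allowed move $A_S$ fixes $q$ exactly when $S\subseteq U(q)$, and $H_U$ fixes $q$ exactly when $U\subseteq U(q)$. The classes can be linearly ordered so that no element of $\mathcal M$ maps a class to an earlier one.*

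*Proof.* Let $U(q)$ be the union of the casts of the allowed words that fix $q$. Concatenating finitely many of them gives a word $W$ with cast $U(q)$ that fixes $q$. For $X\in q$, the tables $W^tX$ converge by Lemma 1, either to $H_{U(q)}X$ or to a table with equal rows. The limit belongs to the closed set $q$, and it is fixed by every $A_S$ with $S\subseteq U(q)$. Hence an allowed word fixes $q$ exactly when its cast lies in $U(q)$.

Classes are open, so an element of $\mathcal M$ acts on $q$ as every sufficiently close word does. This gives the assertion about $H_U$.

Finally, suppose words $W,W'$ satisfy $Wq=q'$ and $W'q'=q$. Then the cast of $W'W$ lies in $U(q)$, so $q'=q$. Reachability is therefore a partial order, and we take a linear extension of it. ∎

### 4.3 Parity

We need two standard facts. The second is a form of the octahedron lemma [9].

**Lemma 4.** *Let $w$ be a point of an affine space of dimension $s\ge1$.*

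*(a) Given $s+2$ points, no $s$ of which contain $w$ in their convex hull, an even number of their $(s+1)$-subsets contain $w$ in their convex hull.*

*(b) Given $s+1$ pairs of points, suppose that no $s$ points from distinct pairs contain $w$ in their convex hull. Then an even number of the $2^{s+1}$ choices of one point from each pair contain $w$ in their convex hull.*

*Proof.* (a) Consider the vectors of convex coefficients representing $w$, and suppose there is one. Each has at most one zero coordinate. By Carathéodory's theorem the points span the space, so these vectors form a segment of a line. A coordinate that strictly decreases along the line vanishes at one end, and a coordinate that strictly increases vanishes at the other. No third coordinate vanishes on the segment, since it would then vanish at an end. So exactly two subsets qualify.

(b) Choose a point $u$ outside the affine hulls of $w$ together with any $s-1$ of the points. Apply (a) to each choice with $u$ added, and sum modulo two. Every subset containing $u$ occurs for two choices, and so cancels. ∎

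We can now prove the theorem.

*Proof of Theorem 2.* Allow all moves, and let $\Omega=\mathcal MX_0$. Let $K$ be the closure of the attainable set, and suppose that $K\ne\Delta$. For $X\in\Omega$, let $z_i(X)\in\Delta$ be the average of its rows in $E_i$.

The set $\Delta\setminus K$ has positive volume. By Lemma 2, it contains a vector $w$ with positive coordinates such that, for every $X\in\Omega$, no $n-1$ of the points $z_i(X)$ contain $w$ in their convex hull. Indeed, tables with equal rows exclude only points of $K$, and each of the countably many other tables excludes a null set. Define
$$m(X)=\begin{cases}1,& w\in\operatorname{conv}\{z_1(X),\dots,z_n(X)\},\\0,&\text{otherwise.}\end{cases}$$
If $m(X)=1$, the points are affinely independent and $w$ is interior to their simplex. So $m$ is locally constant on the compact set $\Omega$, and we can choose $\varepsilon$ such that $m$ is constant on classes.

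Call a class $q$ *void* if $m(Wq)=0$ for all $W\in\mathcal M$. Void classes are mapped to void classes. Let $F$ be the vector space over $\mathbb F_2$ whose basis is the non-void classes, and read every void class as $0$. Then $\mathcal M$ acts linearly on $F$, and $m$ is a linear functional on $F$. Define the following sum of operators on $F$, which includes $A_\emptyset=I$:
$$\delta=\sum_{S\subseteq N}A_S .$$
The point $z_i(A_SX)$ is $z_i(A_NX)$ for $i\in S$, and $z_i(X)$ otherwise. Lemma 4(b) therefore gives
$$m\,\delta=0 .$$
By (3), $H_jA_S=H_jA_{S\cup\{j\}}$, so pairing the sets gives
$$H_j\,\delta=0\qquad\text{for every }j .$$

We claim that every $f\in F$ with $H_jf=0$ for all $j$ lies in the image of $\delta$. Suppose $f\ne0$, and let $q$ be the earliest class occurring in $f$. If some $j$ belonged to $U(q)$, then $q$ would occur in $H_jf$, because $H_j$ fixes $q$ and maps no later class to it. Thus $U(q)=\emptyset$, and $\delta q$ is $q$ plus later classes. The vector $f+\delta q$ is again annihilated by every $H_j$, and it contains only classes later than $q$. Repeating this finitely many times proves the claim.

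Now take $f$ to be the class of $X_0$. As $z_i(X_0)=e_i$, we have $m(f)=1$. By (3), column $j$ of $H_jX_0$ is zero, and it stays zero under $\mathcal M$. Since $w_j>0$, the class of $H_jX_0$ is void, so $H_jf=0$. The claim yields $f=\delta g$ for some $g$, and hence $m(f)=0$. This is a contradiction. ∎

For a given network, high precision needs only a short period.

**Corollary 1.** *Under the assumptions of Theorem 2, for every $w\in\Delta$ and $0<\varepsilon<1/2$, some periodic schedule with period $O(\log^n(1/\varepsilon))$ has its influence vector within $\varepsilon$ of $w$. The implied constant depends only on the graph and the coefficients.*

*Proof.* Fix $p\ge1$. We claim that every word whose cast has $u$ agents has a subsequence of length at most $(2p)^u$ that differs from it by at most $2c(2p)^u\gamma^p$ in operator norm.

Cut the word as in Lemma 2, and delete everything after the $p$th piece, if there is one. By Lemma 1, this costs at most $2c\gamma^p$. What remains consists of at most $p$ moves and at most $p$ words with smaller casts, which we shorten inductively. The errors add, since all the factors are nonexpansive. The claim follows.

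By Theorem 2, some word $W$ brings all the rows of $WX_0$ within $\varepsilon/2$ of $w$. Shorten it with error at most $\varepsilon/2$, using $p=O(\log(1/\varepsilon))$. Append one move of each agent, and repeat the result periodically. ∎

## 5 Turn-Taking Case

By Theorem 1, taking turns does not always approximate every vector. It does so once we give up the influence of a single agent, who may be chosen freely and who still acts infinitely often.

**Theorem 3.** *Under the assumptions of Theorem 2, every $w\in\Delta$ with a zero coordinate is a limit of influence vectors of turn-taking schedules.*

*Proof.* Allow only single moves, and let $K'$ be the closure of the set attained by turn-taking. After renaming the agents, we must show that $K'$ contains $\Delta'=\{w\in\Delta:w_n=0\}$. Let $Y=H_nX_0$ and $\Omega=\mathcal MY$. By (3), the rows of all the tables in $\Omega$ lie in $\Delta'$. For $n=2$ this is a single point, and Lemma 2 finishes the proof.

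Let $n\ge3$, and suppose that $\Delta'\not\subseteq K'$. As before, Lemma 2 provides $w\in\Delta'\setminus K'$, with $w_j>0$ for $j<n$, such that for every $X\in\Omega$, no $n-2$ of the points $z_i(X)$ contain $w$ in their convex hull. Let $m_j(X)\in\mathbb F_2$ indicate whether
$$w\in\operatorname{conv}\{z_i(X):i\ne j\}.$$
Since $\Delta'$ has dimension $n-2$, these functions are locally constant. Choose $\varepsilon$ so that they are constant on classes. Call $q$ void if $m_j(Wq)=0$ for all $j$ and all $W\in\mathcal M$, and form $F$ as before. Lemma 4(a), and the fact that $H_j$ changes only the rows in $E_j$, give
$$\sum_jm_j=0,\qquad m_jH_j=m_j. \tag{4}$$

We claim that if $f_1,\dots,f_n\in F$ satisfy
$$H_jf_j=f_j,\qquad H_{ij}f_i=H_{ij}f_j\qquad(i\ne j), \tag{5}$$
then some $g\in F$ has $H_jg=f_j$ for all $j$.

If all the $f_j$ are zero, take $g=0$. Otherwise, let $q$ be the earliest class occurring in any of them. If $q$ occurs in $f_j=H_jf_j$, then $H_jq=q$, so $j\in U(q)$. For distinct $i,j\in U(q)$, compare the coefficients of $q$ in the second equation of (5): the class $q$ occurs in $f_i$ exactly when it occurs in $f_j$. Hence $q$ occurs in precisely those $f_j$ with $j\in U(q)$.

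The vectors $f_j+H_jq$ therefore contain only classes later than $q$, and by (3) they still satisfy (5). By induction along the order, they equal $H_jg'$ for a single $g'$. Then $g=g'+q$ proves the claim.

Let $f_n$ be the class of $Y$, and let $f_j=0$ for $j<n$. For $j<n$, column $j$ of $H_{jn}Y=H_{jn}X_0$ is zero, so the class of this table is void. Thus (5) holds. With $g$ from the claim, (4) gives
$$1=m_n(f_n)=m_n(g)=\sum_{j<n}m_j(g)=\sum_{j<n}m_j(f_j)=0,$$
a contradiction. ∎

The proof of Corollary 1 only deletes moves and appends single ones. It therefore also provides periodic turn-taking schedules for these vectors.

An organizer who knows the kindness values may care only about the level of the common limit. This she can set exactly. The proof adapts the bivalence argument of Fischer, Lynch and Paterson [10], using the intersection of sets of reachable limits as in [6].

**Theorem 4.** *Under the assumptions of Theorem 2, let $n\ge3$ and fix the kindness values. With at most countably many exceptions, every $L$ with $\min_ik_i<L<\max_ik_i$ is the limit of the actions under some turn-taking schedule.*

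*Proof.* For $y\in V$, let $R(y)$ be the closure of the set of limits of turn-taking schedules started at $y$. We have $R(Wy)\subseteq R(y)$ for turn-taking words $W$. The limit of a given schedule is a nonexpansive function of the starting state, so also $R(H_Uy)\subseteq R(y)$.

Exclude the countably many numbers $\min R(y)$ and $\max R(y)$, for $y$ reachable from $x(0)$ by a turn-taking word. For any other $L$, each reachable state is *low* ($\max R(y)<L$), *high* ($\min R(y)>L$), or *undecided* ($\min R(y)<L<\max R(y)$). The initial state is undecided, because $H_{N\setminus\{i\}}x(0)$ is the constant state $k_i$.

We show that from an undecided state $x$, and for any agent $i$, some turn-taking word ending with $i$ leads to an undecided state. Suppose not. Then $A_iy$ is low or high whenever $y$ is reachable from $x$ without $i$. For $j\ne i$, the states $A_iy$ and $A_iA_jy$ agree outside $E_i\cup E_j$. They thus have the same image under $H_{ij}$, which is defined because $n\ge3$. Their sets $R$ intersect, so both states are low or both are high.

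By induction on the word leading to $y$, all these states $A_iy$ have the same type. Every turn-taking schedule from $x$ passes through one of them, so all its limits lie on one side of $L$. This contradicts $x$ being undecided.

Applying this to $i=1,\dots,n$ cyclically gives a schedule with infinitely many undecided states. Each satisfies $\min y<L<\max y$, so the common limit is $L$. ∎

## 6 Additional Notes

Suppose that all $r_i=0$, so each agent treats her neighbors alike. We identify $V$ with $\mathbb R^N$. Then $X_0=I$, and the $A_S$ are $n\times n$ matrices describing asynchronous DeGroot averaging. In this case, approximation becomes exact attainment.

**Theorem 5.** *On a connected graph with $r_i=0$ and $0<r_i'<1$ for all $i$, every $w\in\Delta$ outside a countable union of proper linear subspaces of $\mathbb R^N$ is attainable.*

*Proof.* We first show that every $w\in\Delta$ equals $\mu A_S$ for some $\mu\in\Delta$ and some nonempty $S$. If $w_j=0$, take $\mu=w$ and $S=\{j\}$.

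Otherwise, consider the symmetric two-player game in which strategy $j$ earns $(A_N)_{ij}/w_j$ against strategy $i$. Every finite symmetric game has a symmetric mixed equilibrium [11]. Here its payoff is positive. Dividing the equilibrium strategy by this payoff gives a nonzero row vector $y\ge0$ with $yA_N\le w$, and with equality on the support $S$ of $y$. Put $\mu_j=y_j$ for $j\in S$, and $\mu_j=w_j-(yA_N)_j$ otherwise. Then $\mu\ge0$ and $\mu A_S=w$. As $A_S$ is stochastic, $\mu\in\Delta$.

Iterating gives $w=\mu^tA_{S_t}\cdots A_{S_1}$ with $\mu^t\in\Delta$ for every $t$. If $S_1,S_2,\dots$ is a schedule, it attains $w$. Otherwise, let $U\ne N$ be the nonempty set of agents who act infinitely often, and let $W$ be a prefix after which nobody else acts. By Lemma 1 the products converge to $H_UW$, so $w$ lies in the row space of this matrix. There are countably many such matrices, and each is singular by (3). ∎

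We next show that the zero coordinate in Theorem 3 cannot be dropped on any graph. Here the $r_i$ are again arbitrary. Put
$$\theta_i=\frac{r_i'}{d(i)(1-\beta_i)}.$$

**Proposition 1.** *If $\theta_u\theta_v>1$ for some neighbors $u,v$, then turn-taking schedules miss a nonempty open subset of $\Delta$.*

*Proof.* Every row $z$ of $A_iX_0$ satisfies $z_j\ge\theta_iz_i$ for all neighbors $j$ of $i$. So does the influence vector of any schedule that starts with $\{i\}$. Turn-taking therefore misses the open set of those $w$ for which every $i$ has a neighbor $j$ with $w_j<\theta_iw_i$.

To find such a $w$, set $w_u=\theta_u^{-1/2}$ and $w_v=\theta_v^{-1/2}$. Take the other agents in order of distance from $\{u,v\}$, and give each $i$ a weight above $w_j/\theta_i$ for some closer neighbor $j$. Then normalize. ∎

Finally, Theorem 2 may need every one of the $2^n-1$ possible moves.

**Proposition 2.** *Consider a clique with $r_i=0$ and a common coefficient $r_i'=r'\in(1-1/n,\,1)$. Distinct schedules have distinct influence vectors. For each nonempty $S\subseteq N$, the closure of the set attained without the move $S$ has measure zero.*

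*Proof.* The matrix $A_N$ has diagonal entries $a=1-r'$ and off-diagonal entries $b=r'/(n-1)>a$. Let $\mu^t$ be the influence vector of a schedule with its first $t$ moves deleted, so that $\mu^{t-1}=\mu^tA_{S_t}$. Since $a>0$, the supports of the $\mu^t$ do not grow with $t$, and some agent belongs to all of them. She acts at arbitrarily late times $t$, and each such move makes $\mu^{t-1}$ positive. Hence all the $\mu^t$ are positive.

Write $w=\mu^0$, $\mu=\mu^1$ and $\tau=b\sum_{i\in S_1}\mu_i$. Then $w_j=\tau-(b-a)\mu_j$ for $j\in S_1$, and $w_j=\tau+\mu_j$ otherwise. It follows that
$$S_1=\{j:w_j<\tau\},\qquad \sum_j\max\{1-w_j/\tau,\,0\}=\frac{b-a}{b}.$$
The sum increases strictly with $\tau$ wherever it is positive. So $w$ determines $\tau$, $S_1$ and $\mu$, and inductively the whole schedule.

The map $\mu\mapsto\mu A_S$ multiplies volume in $\Delta$ by $|\det A_S|$. For $S\ne\emptyset$,
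$$\det A_S=(a+(|S|-1)b)(a-b)^{|S|-1},$$
which is nonzero and has sign $(-1)^{|S|-1}$. By multilinearity, $\sum_{S\subseteq N}(-1)^{|S|}\det A_S=\det(I-A_N)=0$. Therefore $\sum_{S\ne\emptyset}|\det A_S|=1$.

The vectors attained without $S$ lie in the union of the simplices $\Delta W$ over the words $W$ of length $t$ that avoid $S$. This closed set has relative volume at most $(1-|\det A_S|)^t$, which tends to zero. ∎

Exceptions in Theorem 4 do occur. Take this clique with $n=3$, $r'=0.8$ and $k=(-1,0,1)$. Moves of agent 2 change nothing at first. The first move of another agent gives $(0.2,0,1)$ or $(-1,0,-0.2)$. As all influences are positive, no turn-taking schedule has limit $0$.

## 7 Related Work

The model, the synchronous weights and the weights for two alternating agents are due to Polevoy, de Weerdt and Jonker [1]. Their later paper [12] lets agents choose their habits, whereas we hold the habits constant. In gossip, Chen, Belabbas and Liu [13] obtain any desired weighted average by designing the update matrices, in such a way that the order of updates does not matter.

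The closest result we know on the range of outcomes is due to Függer, Nowak and Schwarz [6]. If each agent can be kept from hearing the others, they show that the reachable limits have the same diameter as the initial values. They also use the three two-agent moves of Section 3. Their results concern general consensus algorithms. For our dynamics, Theorem 2 determines the entire closure of the set of outcomes, in dimension $n-1$, with every agent acting infinitely often.

Applying Sperner-type parity to asynchronous executions goes back to the impossibility proofs for set agreement [14, 15, 16]. There, processes decide after finitely many steps. Here an execution may converge without agreement while some agents wait, and Lemmas 2 and 3 are what allow us to count such executions. The passage from equilibria to complementary inequalities in Theorem 5 is classical [17].

## 8 Conclusions and Future Work

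We considered connected networks of floating agents who have some inertia and react to their neighborhoods. Under synchronous action, degrees and habits determine influence. Under freely chosen timing, every division of influence can be approximated, whatever the degrees and habits are. Taking turns suffices if one agent is to have no influence, while other targets may require simultaneous moves. A prediction of who will shape such an interaction therefore needs an assumption about timing.

We have proved exact attainment of almost every influence vector only when all $r_i=0$ or $n=2$. Whether it holds with direct reciprocation on larger networks remains open. Our general proofs are also nonconstructive. Corollary 1 reduces finding a schedule to a finite search, and an efficient method would make the results more useful to an organizer. Finally, agents may choose their own timing, and it would be interesting to know which divisions of influence arise in equilibrium.

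## References

[1] G. Polevoy, M. de Weerdt, C. Jonker. Towards decision support in reciprocation. arXiv:1601.07965, 2016.

[2] V. Blondel, J. Hendrickx, A. Olshevsky, J. Tsitsiklis. Convergence in multiagent coordination, consensus, and flocking. *CDC-ECC*, 2005.

[3] L. Fang, P. Antsaklis, A. Tzimas. Asynchronous consensus protocols: preliminary results, simulations and open questions. *CDC-ECC*, 2005.

[4] V. Borkar, R. Makhijani, R. Sundaresan. Asynchronous gossip for averaging and spectral ranking. arXiv:1309.7841.

[5] D. Elboim, Y. Peres, R. Peretz. The asynchronous DeGroot dynamics. arXiv:2209.05764.

[6] M. Függer, T. Nowak, M. Schwarz. Tight bounds for asymptotic and approximate consensus. arXiv:1705.02898.

[7] M. DeGroot. Reaching a consensus. *J. Amer. Statist. Assoc.* 69, 1974.

[8] L. Elsner, I. Koltracht, M. Neumann. On the convergence of asynchronous paracontractions with application to tomographic reconstruction from incomplete data. *Linear Algebra Appl.* 130, 1990.

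[9] I. Bárány, J. Matoušek. Quadratically many colorful simplices. *SIAM J. Discrete Math.* 21, 2007.

[10] M. Fischer, N. Lynch, M. Paterson. Impossibility of distributed consensus with one faulty process. *J. ACM* 32, 1985.

[11] J. Nash. Non-cooperative games. *Ann. of Math.* 54, 1951.

[12] G. Polevoy, M. de Weerdt, C. Jonker. The game of reciprocation habits. *ECAI*, 2016.

[13] X. Chen, M.-A. Belabbas, J. Liu. Gossip over holonomic graphs. *Automatica* 136, 2022.

[14] E. Borowsky, E. Gafni. Generalized FLP impossibility result for $t$-resilient asynchronous computations. *STOC*, 1993.

[15] M. Herlihy, N. Shavit. The topological structure of asynchronous computability. *J. ACM* 46, 1999.

[16] M. Saks, F. Zaharoglou. Wait-free $k$-set agreement is impossible: the topology of public knowledge. *SIAM J. Comput.* 29, 2000.

[17] C. Lemke, J. Howson. Equilibrium points of bimatrix games. *J. Soc. Indust. Appl. Math.* 12, 1964.
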